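# Sharp Discount Thresholds for Reinforcement Learning with Overlapping Classifiers in Learning Classifier Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy evaluation in a Learning Classifier System with linear classifiers is known to converge if every classifier has a constant mixing weight on the states that it matches. We determine what happens for arbitrary classifier arrangements and weights. The worst-case threshold on the discount factor is the reciprocal of an index that is computed from the match sets and weights by a convex program. If at most $m$ classifiers match any state, convergence is guaranteed for all fixed weights if and only if $\gamma<2/(1+\sqrt m)$. We then treat accuracy-based mixing, where the weights are recomputed from the classifier errors at every step. The same threshold governs boundedness, but convergence has a lower threshold, which we determine up to an absolute constant. If the accuracy exponent is below $1/2$, two averaging classifiers can oscillate at any positive discount factor.

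## 1 Introduction

Accuracy-based Learning Classifier Systems (LCS) such as XCS [11] represent a value function by overlapping local models. Each model is fitted independently, but all of them bootstrap from their mixed prediction. The mixture is not an orthogonal projection, so the usual stability argument for on-policy learning does not apply, even to a time-invariant population.

For a single linear model, convergence was established by Tsitsiklis and Van Roy [9]. Drugowitsch and Barry [4, Th. 4.6] extended the synchronous result to populations whose mixing weights are fixed in time and constant on each match set. They showed that other mixtures can be expansions, and left open both arbitrary arrangements and changing weights.

With fixed weights, averaging classifiers fall under Gordon's theory of averagers [6]. Drugowitsch and Barry treat this case in [5], where they also observe that the choice of a changing mixing function matters, and outline a convergence argument for accuracy-based mixing. Drugowitsch's monograph [3, Ch. 9] returns to these non-expansive cases. (We describe [3, 5] from memory, and no proof below relies on them.) On the negative side, Wada et al. [10] transferred the star counterexample for linear Q-Learning to an LCS with the Q-bucket-brigade. Recent joint spectral radius analyses such as [7] concern a single linear architecture. We know of no earlier threshold for independently trained, overlapping classifiers under on-policy sampling.

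After fixing the framework in Section 2, we introduce in Section 3 an index $\kappa$ of the mixing weights. We prove convergence for $\gamma\kappa<1$, both for the synchronous iteration and for its step-wise version. The theorem of [4] is exactly the case $\kappa=1$. In Section 4 we show that the threshold $1/\kappa$ cannot be improved.

Section 5 deals with the non-linear iteration that results from accuracy-based mixing. We find its threshold for boundedness exactly, and its threshold for convergence up to an absolute constant. In particular, accuracy-based LCS Value Iteration need not converge even with averaging classifiers, contrary to the expectation in [4, Sec. 4.2.1].

## 2 The Policy Evaluation Framework

This section recalls the model of [4], with slightly shortened notation.

### 2.1 Problem Formulation

A fixed policy $\mu$ induces an irreducible transition matrix $P$ on a set $S$ of $N$ states, with steady-state distribution $\pi$ and $D=\operatorname{diag}(\pi)$. Transitions give rewards $r_{ij}$, and $r$ is the vector of expected rewards. For $0<\gamma<1$, the value function $V^\mu$ is the fixed point of $T_\mu V=r+\gamma PV$.

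We write $\langle U,V\rangle=U'DV$, and $\|\cdot\|$ for the corresponding norm and operator norm. Jensen's inequality and stationarity give $\|P\|\le1$. For a non-negative vector $p$, let $p(f)=\sum_ip_if(i)$ and $p(A)=\sum_{i\in A}p_i$. The spectral radius is denoted by $\rho$, and inequalities between vectors or matrices are entry-wise.

### 2.2 LCS Approximation Architecture

Classifier $k\in\{1,\dots,K\}$ matches a non-empty set $S_k$, with diagonal matching matrix $I_k$. We assume that $K(i)=\{k:i\in S_k\}$ is non-empty for every state, and call $\max_i|K(i)|$ the *overlap*.

All classifiers share a feature matrix $\Phi$ with rows $\phi(i)'$. The least-squares fit of classifier $k$ on its match set is the orthogonal projection $\Pi_k$ onto $\{I_k\Phi w\}$. If $\Phi'I_kD\Phi$ is invertible, then
$$\Pi_k=I_k\Phi(\Phi'I_kD\Phi)^{-1}\Phi'I_kD,$$
which is $I_{S_k}\Pi_{D_k}$ in the notation of [4]. The projection is well defined without invertibility. *Averaging classifiers* are those with $\phi(i)=(1)$.

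A *mixing* $\psi$ consists of functions $\psi_k\ge0$ that vanish outside $S_k$ and satisfy $\sum_k\psi_k=1$. With $\Psi_k=\operatorname{diag}(\psi_k)$, LCS policy evaluation is
$$V_{t+1}=M_{\psi_t}T_\mu V_t,\qquad M_\psi=\sum_k\Psi_k\Pi_k. \tag{1}$$
We call match sets together with a mixing an *arrangement*.

## 3 Convergence for Arbitrary Classifier Arrangements

We first define the index and derive its dual form. We then use it to bound the expansion caused by mixing.

### 3.1 The Mixing Index

Define
$$\kappa(\psi)=\max_{p,q}\Gamma(p,q),\qquad \Gamma(p,q)=\frac12\left(\sum_i\sqrt{p_iq_i}+\sum_k\sqrt{q(S_k)\,p(\psi_k^2)}\right), \tag{2}$$
where $p$ and $q$ range over probability vectors on $S$. The function $\Gamma$ is concave, and does not involve the features, the transitions or $\pi$. We also set
$$\kappa_m=\frac{1+\sqrt m}{2}.$$

**Lemma 3.1.** *If the overlap is at most $m$, then $1\le\kappa(\psi)\le\kappa_m$. Moreover, $\kappa(\psi)=1$ if and only if every $\psi_k$ is constant on $S_k$.*

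*Proof.* Let $\bar\psi_k=\max_i\psi_k(i)$ and $\omega=\max_i\sum_{k\in K(i)}\bar\psi_k\le m$. By Cauchy–Schwarz, the first sum in (2) is at most $1$, and the second is at most
$$\sum_k\sqrt{\bar\psi_kq(S_k)}\sqrt{p(\psi_k)}\le\sqrt\omega .$$
Hence $\kappa(\psi)\le(1+\sqrt\omega)/2$. For weights that are constant on their match sets, $\omega=1$.

Conversely, take $p=q$ uniform. Then $\sqrt{p(S_k)p(\psi_k^2)}\ge p(\psi_k)$, with equality only if $\psi_k$ is constant on $S_k$. Summing over $k$ completes the proof. □

For $c\in(0,\infty)^K$, let
$$G_i(c)=\begin{pmatrix}\sum_{k\in K(i)}c_k&1\\ 1&\sum_{k\in K(i)}\psi_k(i)^2/c_k\end{pmatrix},\qquad \kappa(\psi;c)=\frac12\max_i\lambda_{\max}(G_i(c)).$$

**Lemma 3.2.** *We have $\kappa(\psi)=\inf_c\kappa(\psi;c)$.*

*Proof.* The largest eigenvalue of the block-diagonal matrix with blocks $G_i(c)$ is the maximum of its quadratic form over non-negative unit vectors. Write the $i$th block of such a vector as $(\sqrt{q_i},\sqrt{p_i})$. Then
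$$2\kappa(\psi;c)=\max_{\substack{p,q\ge0\\ p(S)+q(S)=1}}\left[\sum_k\left(c_kq(S_k)+\frac{p(\psi_k^2)}{c_k}\right)+2\sum_i\sqrt{p_iq_i}\right].$$
The bracket is continuous, convex in $c$, and concave in $(p,q)$, which ranges over a compact convex set. By the minimax theorem [8] we may exchange $\inf_c$ with the maximum.

The infimum of the bracket over $c$ is $4\Gamma(p,q)$. Normalising $p$ and $q$ extracts the factor $\sqrt{p(S)q(S)}$, whose maximum is $1/2$. Thus $\inf_c2\kappa(\psi;c)=2\kappa(\psi)$. □

### 3.2 Approximation Properties

The next estimate is a weighted form of Buzano's inequality [1]. Optimising over the scalings $c$ is analogous to Doyle's bound on the structured singular value [2].

**Lemma 3.3.** *If each $x_k\in\mathbb R^N$ vanishes outside $S_k$, then*
$$\Big\|\sum_kc_kx_k\Big\|\,\Big\|\sum_k\Psi_kx_k\Big\|\le\kappa(\psi;c)\sum_kc_k\|x_k\|^2. \tag{3}$$
*Consequently, $\|M_\psi\|\le\kappa(\psi)$.*

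*Proof.* The matrix $G_i(c)$ is the Gram matrix of the two vectors $(\sqrt{c_k})_{k\in K(i)}$ and $(\psi_k(i)/\sqrt{c_k})_{k\in K(i)}$. Taking their Euclidean inner products with $(\sqrt{c_k}x_k(i))_{k\in K(i)}$ gives
$$\Big(\sum_kc_kx_k(i)\Big)^2+\Big(\sum_k\psi_k(i)x_k(i)\Big)^2\le2\kappa(\psi;c)\sum_kc_kx_k(i)^2 .$$
Averaging over $\pi$ and using $2ab\le a^2+b^2$ proves (3).

Now take $x_k=\Pi_kV$. By orthogonality,
$$\sum_kc_k\|x_k\|^2=\Big\langle\sum_kc_kx_k,V\Big\rangle\le\Big\|\sum_kc_kx_k\Big\|\,\|V\|.$$
If $\sum_kc_kx_k=0$, all $x_k$ vanish and $M_\psi V=0$. Otherwise we cancel its norm in (3) and get $\|M_\psi V\|\le\kappa(\psi;c)\|V\|$. Lemma 3.2 gives the claim. □

### 3.3 Model-based Policy Evaluation

**Theorem 3.4.** *Let $\psi_0,\psi_1,\dots$ be any mixings, possibly depending on the iterates, with $\kappa(\psi_t)\le\bar\kappa<1/\gamma$. For every $V_0$, iteration (1) satisfies*
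$$\limsup_{t\to\infty}\|V_t-V^\mu\|\le\frac{E}{1-\gamma\bar\kappa},\qquad E^2=\sum_k\|(I_k-\Pi_k)V^\mu\|^2 .$$
*If $\psi_t\to\psi$, then $V_t$ converges to*
$$\tilde V^\mu=(I-\gamma M_\psi P)^{-1}M_\psi r.$$
*For a fixed mixing, $\|V_t-\tilde V^\mu\|\le(\gamma\kappa(\psi))^t\|V_0-\tilde V^\mu\|$.*

*Proof.* We have
$$V_{t+1}-V^\mu=\gamma M_{\psi_t}P(V_t-V^\mu)-\sum_k\Psi_{k,t}(I_k-\Pi_k)V^\mu .$$
By Jensen's inequality, the last sum has norm at most $E$. Lemma 3.3 then gives the first claim.

If $\psi_t\to\psi$, then $\|M_\psi\|\le\bar\kappa$, so $M_\psi T_\mu$ is a contraction with fixed point $\tilde V^\mu$. Both remaining claims follow from
$$\|V_{t+1}-\tilde V^\mu\|\le\gamma\kappa(\psi_t)\|V_t-\tilde V^\mu\|+\|(M_{\psi_t}-M_\psi)T_\mu\tilde V^\mu\|. \qquad\square$$

As an illustration, take the arrangement of [4, Sec. 4.4.6], with $S_1=\{1,2,3\}$ and $S_2=\{1,2\}$, and give the second classifier full weight where it matches. Put $y=\sqrt{q_3}$. Maximising (2) over $p$ leaves $\frac12\sqrt{4(1-y^2)+(1+y)^2}$, whose maximum is $2/\sqrt3$. This arrangement therefore converges for all features and all chains if $\gamma<\sqrt3/2$.

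### 3.4 Step-wise Policy Evaluation

Along a trajectory $i_0,i_1,\dots$ of the chain, the Least Mean Square implementation with a fixed mixing is
$$w_{k,t+1}=w_{k,t}+\alpha_t1_{S_k}(i_t)\phi(i_t)\left(r_{i_ti_{t+1}}+\gamma V_t(i_{t+1})-\phi(i_t)'w_{k,t}\right), \tag{4}$$
where $V_t=\sum_k\Psi_k\Phi w_{k,t}$. The step-sizes are deterministic, positive and non-increasing, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$.

We use the following finite-state case of [9, Th. 2]. Let $X_t$ be a finite, irreducible, aperiodic Markov chain, and let $\bar A,\bar b$ be the steady-state means of $A(X_t),b(X_t)$. If $\theta'\bar A\theta<0$ for all $\theta\ne0$, then the iteration $\theta_{t+1}=\theta_t+\alpha_t(A(X_t)\theta_t+b(X_t))$ converges with probability 1 to the solution of $\bar A\theta+\bar b=0$.

**Theorem 3.5.** *Let $P$ be aperiodic and every $\Phi'I_kD\Phi$ invertible. If $\gamma\kappa(\psi)<1$, then the weight vectors in (4) converge, and $V_t\to\tilde V^\mu$, with probability 1.*

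*Proof.* The stacked weight vector follows a recursion of the above form, driven by the chain of transitions $X_t=(i_t,i_{t+1})$. With $x_k=I_k\Phi w_k$,
$$(\bar Aw+\bar b)_k=\Phi'I_kD\Big(r+\gamma P\sum_l\Psi_lx_l-x_k\Big).$$
Choose $c$ with $\gamma\kappa(\psi;c)<1$. For $w\neq0$, inequality (3) gives
$$\begin{aligned}\sum_kc_kw_k'(\bar Aw)_k&=\gamma\Big\langle\sum_kc_kx_k,P\sum_k\Psi_kx_k\Big\rangle-\sum_kc_k\|x_k\|^2\\&\le-(1-\gamma\kappa(\psi;c))\sum_kc_k\|x_k\|^2<0.\end{aligned}$$
The cited result therefore applies in the coordinates $\theta_k=\sqrt{c_k}w_k$. At the limit, $x_k=\Pi_kT_\mu V$ for $V=\sum_l\Psi_lx_l$. Hence $V=M_\psi T_\mu V$. □

## 4 Divergence beyond the Threshold

We now show that these conditions are sharp, first for a given overlap and then for a given arrangement. All examples use shared features and steady-state sampling.

### 4.1 Arrangements of Given Overlap

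Sharing features couples the projections $\Pi_k$. The following lemma nevertheless lets us prescribe them.

**Lemma 4.1.** *Let $u_1,\dots,u_K$ be non-zero vectors, with $u_k$ vanishing outside $S_k$. Suppose that, for each $k$, the restrictions of the $u_l$, $l\ne k$, to $S\setminus S_k$ are linearly independent. If the columns of $\Phi$ are a basis of $\{u_1,\dots,u_K\}^\perp$, then*
$$\Pi_kV=I_kV-\frac{\langle u_k,V\rangle}{\|u_k\|^2}u_k .$$

*Proof.* A vector that vanishes outside $S_k$ is orthogonal to the columns of $I_k\Phi$ exactly when it is orthogonal to those of $\Phi$. This means that it is a linear combination of the $u_l$. By the independence assumption, such a combination vanishes outside $S_k$ exactly when it is a multiple of $u_k$. □

**Theorem 4.2.** *Let $m\ge2$. Iteration (1) converges for all problems, features, initial vectors and fixed arrangements of overlap at most $m$ if and only if*
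$$\gamma<\frac2{1+\sqrt m}.$$

*Proof.* Sufficiency follows from Lemma 3.1 and Theorem 3.4.

For necessity, let the states be the ordered pairs $(j,l)$ of distinct elements of $\{1,\dots,m+1\}$, with uniform transitions. Classifier $k\in\{1,\dots,m+1\}$ matches $(j,l)$ if $j\ne k$, and has weight $1$ there if $l=k$. The overlap is $m$. Set
$$u_k(j,l)=1_{\{j\ne k\}}-\sqrt m\,1_{\{l=k\}} .$$
On the $m$ states outside $S_k$, the other $m$ vectors form the matrix $\mathbf 1\mathbf 1'-\sqrt mI$, which is invertible. We can thus take the features of Lemma 4.1.

Counting gives
$$N\langle u_k,\mathbf 1\rangle=m^2-m\sqrt m,\qquad N\|u_k\|^2=2(m^2-m\sqrt m).$$
Hence $\Pi_k\mathbf 1=I_k\mathbf 1-u_k/2$, and so $M_\psi\mathbf 1=\kappa_m\mathbf 1$. With $r=\mathbf 1$ and $V_0=0$ we get $V_t=z_t\mathbf 1$, where $z_{t+1}=\kappa_m(1+\gamma z_t)$. This tends to infinity whenever $\gamma\kappa_m\ge1$. □

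The example has $m^2-1$ features and each $\Pi_k$ has that rank, so all local least-squares problems are non-singular. For $m=2$, six states and three classifiers diverge for all $\gamma\ge2(\sqrt2-1)\approx0.828$.

### 4.2 Arrangements with Given Mixing Weights

A *cover* of an arrangement is another arrangement whose states and classifiers are labelled as copies of the original ones, subject to one condition. Every copy of state $i$ is matched by exactly one copy of each $k\in K(i)$, with weight $\psi_k(i)$, and by no other classifier. A *refinement* is a cover with one copy of each classifier and at least one of each state, so it merely splits states.

Giving each copy of $k$ the scaling $c_k$ leaves the matrices $G_i(c)$ unchanged. By Lemma 3.2, passing to a cover cannot increase $\kappa$.

We first construct instability when each classifier has a feature of its own, and then remove that freedom.

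**Lemma 4.3.** *Suppose that $\gamma\kappa(\psi)>1$. On some refinement there are a transition matrix $P$ with positive entries, vectors $f_k$ that are positive on $S_k$ and zero elsewhere, a non-zero vector $v\ge0$, and a number $\rho_0>1$ such that*
$$\gamma PM^\circ v\ge\rho_0v .$$
*Here $M^\circ=\sum_k\Psi_k\Pi_k^\circ$, and $\Pi_k^\circ$ is the orthogonal projection onto $f_k$ with respect to the steady-state distribution of $P$. In particular, $M^\circ\ge0$.*

*Proof.* Choose strictly positive probability vectors $p,q$ with $\gamma\Gamma(p,q)>1$, and put $a_i=\sqrt{p_i/q_i}$. For $i\in S_k$ define
$$b_k(i)=\frac12\left(1+\sqrt{\frac{q(S_k)}{p(\psi_k^2)}}\;\psi_k(i)a_i\right),$$
or $b_k(i)=1$ if $\psi_k\equiv0$. Expanding the square shows that
$$\sum_{i\in S_k}q_ib_k(i)^2=\sum_{i\in S_k}q_ib_k(i). \tag{5}$$
Let $y_i=\sum_{k\in K(i)}\psi_k(i)b_k(i)$ and $Y=(\sum_iq_iy_i^2)^{1/2}$. Since $\sum_iq_ia_i^2=1$,
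$$Y\ge\sum_iq_ia_iy_i=\Gamma(p,q)>1/\gamma .$$

Fix an integer $C\ge\max_iy_i^2/Y^2$ and a large integer $n$. Split state $i$ into states $(i,x)$, $1\le x\le Cn$, with $\pi(i,x)=q_i/(Cn)$. On the match set of $k$, let $f_k(i,x)=b_k(i)/\sqrt x$. Set
$$v(i,x)=\frac{1_{\{2\le x\le n\}}}{\sqrt x},\qquad U(i,x)=\frac{y_i}{Y\sqrt x}.$$
By (5), $\Pi_k^\circ v=\chi_nf_k$, where
$$\chi_n=\frac{\sum_{x=2}^n1/x}{\sum_{x=1}^{Cn}1/x}\longrightarrow1 \qquad(n\to\infty).$$
Thus $M^\circ v=\chi_nYU$.

It remains to find a chain that carries $U$ back to $v$. For each integer $2\le z\le n$,
$$Cn\,\pi(U\ge z^{-1/2})=\sum_iq_i\lfloor zy_i^2/Y^2\rfloor\ge z-1=Cn\,\pi(v\ge z^{-1/2}).$$
So $U$ stochastically dominates $v$ under $\pi$. The quantile coupling gives random states $X,X'$, both with law $\pi$, such that $U(X')\ge v(X)$. The conditional law of $X'$ given $X$ is a transition matrix $P_0$ that preserves $\pi$ and satisfies $P_0U\ge v$.

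The positive matrix $P=(1-\delta)P_0+\delta\mathbf 1\pi'$ also preserves $\pi$, and
$$\gamma PM^\circ v\ge\gamma(1-\delta)\chi_nYv.$$
The factor exceeds $1$ for large $n$ and small $\delta>0$. □

Below we use two standard facts about a non-negative matrix $A$. Its spectral radius is an eigenvalue, and $Av\ge\rho_0v$ for a non-zero $v\ge0$ implies $\rho(A)\ge\rho_0$.

**Theorem 4.4.** *Fix any arrangement. If $\gamma\kappa(\psi)<1$, then (1) converges on every cover, for all problems and features. If $\gamma\kappa(\psi)>1$, then there is a positive transition matrix for which $\rho(\gamma M_\psi P)>1$*

*(a) on some cover, with a single, positive, shared feature; and*

*(b) on some refinement, with the same $K$ classifiers and shared features, provided that $S_l\not\subseteq S_k$ for all $l\ne k$.*

*In both cases, for any rewards, (1) is unbounded for almost every initial vector.*

*Proof.* The first claim follows from Theorem 3.4. For the others, start from the refinement of Lemma 4.3 and again denote its states by $i$. Hats mark objects on the state spaces constructed below. Recall that $\rho(MP)=\rho(PM)$.

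(a) Choose $\theta>1$ with $\theta^2<\rho_0$. On $S_k$, round $f_k(i)$ down to an integer power $\theta^{\ell_k(i)}$. The entries of $\Pi_k^\circ$ are $f_k(i)f_k(j)\pi(j)/\|f_k\|^2$, so the mixture $M^\bullet$ formed from the rounded vectors satisfies $M^\bullet\ge\theta^{-2}M^\circ$. Let $\ell=\max_{k,i}|\ell_k(i)|$.

Take states $(i,n)$, $0\le n<H$, with feature $\phi(i,n)=\theta^n$ and transitions $\hat P_{(i,n),(j,n')}=P_{ij}/H$. The steady-state distribution is $\pi(i)/H$. For $0\le h<H$, let classifier $(k,h)$ match the states
$$\big(i,\ (h+\ell_k(i))\bmod H\big),\qquad i\in S_k,$$
with weights $\psi_k(i)$. This is a cover. Put $\hat v(i,n)=v(i)$.

If $2\ell\le n<H-2\ell$, no classifier that matches $(i,n)$ wraps around modulo $H$. Each such classifier sees a multiple of its rounded vector $f_k$ as its feature. Hence $(\hat M\hat v)(i,n)=(M^\bullet v)(i)$ at these states, and $\hat M\hat v\ge0$ at all others. It follows that
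$$\gamma\hat P\hat M\hat v\ge(1-4\ell/H)\,\theta^{-2}\rho_0\,\hat v .$$
The factor exceeds $1$ for large $H$, and $\hat P\hat M$ is non-negative.

(b) Choose $\delta>0$ with $(1-\delta)\rho_0>1$. The non-negative matrix $\gamma P(\delta I+(1-\delta)M^\circ)$ has a real eigenvector $W$ with eigenvalue $\rho_1>1$. Let $e_k=(I_k-\Pi_k^\circ)W$, so that $\langle e_k,W\rangle=\|e_k\|^2$.

Split each state into $(i,z)$, $0\le z\le K$, with transitions $P_{ij}/(K+1)$, and put $\hat W(i,z)=W(i)$. Choose functions $\zeta_1,\dots,\zeta_K$ of $z$ that are orthonormal and have mean zero under the uniform distribution. Define
$$u_k(i,z)=e_k(i)+\tau_k1_{S_k}(i)\zeta_k(z).$$
If $e_k\ne0$, choose $\tau_k>0$ such that $\|u_k\|^2=\|e_k\|^2/(1-\delta)$. Otherwise let $\tau_k=1$.

Suppose that a combination of the $u_l$, $l\ne k$, vanishes outside the match set of $k$. Fix $l\ne k$ and $i\in S_l\setminus S_k$. Multiplying by $\zeta_l$ and averaging over $z$ shows that the coefficient of $u_l$ is zero. Lemma 4.1 therefore supplies shared features for which
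$$\hat\Pi_k\hat W=\begin{cases}\hat I_k\hat W-(1-\delta)u_k&\text{if }e_k\ne0,\\ \hat I_k\hat W&\text{if }e_k=0.\end{cases}$$
In either case the average over $z$ is $\delta I_kW+(1-\delta)\Pi_k^\circ W$. As $\hat P$ averages over $z$, we obtain $\gamma\hat P\hat M\hat W=\rho_1\hat W$.

Finally, the difference of two bounded orbits of (1) is a bounded orbit of $\gamma M_\psi P$. If $\rho(\gamma M_\psi P)>1$, the initial vectors with bounded orbits thus lie in a proper affine subspace. □

Together with Lemma 3.1, this gives a converse to [4, Th. 4.6]. Weights that are constant on each match set are the only ones that guarantee convergence on all covers for every $\gamma<1$.

The threshold is also sharp for the step-wise algorithm.

**Corollary 4.5.** *In the example of Theorem 4.4(a), take all rewards equal to $1$, $w_{k,0}=0$, and $\alpha_0\max_i\phi(i)^2\le1$. With probability 1, (4) does not converge.*

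*Proof.* All $w_{k,t}$ remain non-negative. By the ergodic theorem and summation by parts, the $\alpha_t$-weighted frequencies of the transitions converge almost surely to their steady-state values. On this event, summing (4) and dividing by $\sum_{t<n}\alpha_t$ shows that any limit $w$ solves $\bar Aw+\bar b=0$.

Its mixed value $V\ge0$ would satisfy $V=M_\psi\mathbf 1+\gamma M_\psi PV$, with $M_\psi\ge0$ and $M_\psi\mathbf 1>0$. Then $V>0$ and $\gamma M_\psi PV<V$. This forces $\rho(\gamma M_\psi P)<1$, a contradiction. □

## 5 Accuracy-based Mixing

In the architecture of [4], the weights are determined by the current errors. For a target $V$ and an exponent $\nu>0$, let
$$e_k=(I_k-\Pi_k)V,\qquad\varepsilon_k=\frac{\|e_k\|^2}{\pi(S_k)},\qquad\psi_k(i)=\frac{1_{S_k}(i)\,\varepsilon_k^{-\nu}}{\sum_{l\in K(i)}\varepsilon_l^{-\nu}} .$$
If some classifiers in $K(i)$ have zero error, they share the weight at $i$ equally. Writing $F(V)=M_{\psi(V)}V$, the iteration becomes
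$$V_{t+1}=F(T_\mu V_t). \tag{6}$$
For uniform $\pi$, the error $\varepsilon_k$ is the unweighted mean-squared error of [4, Sec. 4.2.1].

We have $F(zV)=zF(V)$ for scalars $z$, and
$$F(V)(i)=V(i)-\sum_k\psi_k(i)e_k(i).$$
This formula shows that $F$ is continuous. Indeed, suppose that we approach a target at which a classifier in $K(i)$ has zero error. In each summand, either $e_k(i)$ or $\psi_k(i)$ then tends to zero.

### 5.1 Boundedness

Favouring accurate classifiers does not raise the threshold for divergence.

**Theorem 5.1.** *Let $m\ge2$ and $\nu>0$. If $\gamma\kappa_m<1$ and the overlap is at most $m$, then (6) is bounded and satisfies the error bound of Theorem 3.4 with $\bar\kappa=\kappa_m$. If $\gamma\kappa_m>1$, then (6) is unbounded for some problem with overlap $m$, uniform $\pi$ and one shared feature.*

*Proof.* The first claim follows from Lemma 3.1 and Theorem 3.4.

For the second, let $\theta=1/(1+\sqrt m)$. Take a set $Z$ of states $(n,j)$, $1\le n\le H$, $1\le j\le m-1$, with feature $\theta^n$. There is one classifier for each $(n,j)$. It matches $(n,j)$, all states $(n+1,j')$ if $n<H$, and $J^n$ further states of its own, whose feature is zero. The overlap is $m$. Let $\pi$ be uniform.

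Consider the target $1_Z$. For $n<H$, classifier $(n,j)$ predicts
$$\frac{1+(m-1)\theta}{1+(m-1)\theta^2}=\kappa_m$$
at $(n,j)$, and $\theta\kappa_m=1/2$ at level $n+1$. Its error is
$$\frac{(\kappa_m-1)^2+(m-1)/4}{m+J^n}.$$
The classifiers of level $H$ are exact. As $J\to\infty$, the weight at each state $(n,j)$ thus concentrates on classifier $(n,j)$. The mean of $F(1_Z)$ over $Z$ tends to $((H-1)\kappa_m+1)/H$. Fix $H$ and $J$ for which this mean exceeds $1/\gamma$.

Let $v=(1-\delta)1_Z+\delta\pi(Z)\mathbf 1$. By continuity, the mean $a$ of $F(v)$ over $Z$ exceeds $1/\gamma$ for some small $\delta>0$. Let $P_0$ move uniformly within $Z$ and uniformly within its complement. Set $P=(1-\delta)P_0+\delta\mathbf 1\pi'$ and $r=v$.

If $V$ vanishes outside $Z$, then $PV$ is $v$ times the mean of $V$ over $Z$. All values of $F$ vanish outside $Z$. Starting from $V_0=0$, we therefore have $T_\mu V_t=z_tv$, with $z_0=1$ and $z_{t+1}=1+\gamma az_t$. Hence $z_t\to\infty$. □

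### 5.2 Sensitivity to the Target

Convergence also depends on how strongly the weights react to a change of target. Suppose that the overlap is at most $m$ and that $\pi(S_k)\ge s$ for all $k$. Set
$$\Lambda=\frac{\nu m^\beta}{\sqrt s},\qquad\beta=\frac12\max\{1,1/\nu\}.$$

**Lemma 5.2.** *If $\nu\ge1/2$, then $\|F(V)-F(\bar V)\|\le6\Lambda\|V-\bar V\|$ for all $V,\bar V$.*

*Proof.* Call $V$ regular if $e_k\neq0$ for every $k$ with $\Pi_k\ne I_k$. The other vectors lie in finitely many proper subspaces. Regular vectors are thus dense, and a segment between two of them contains only finitely many others. As $F$ is continuous, it suffices to bound its derivative at regular vectors.

Write the derivative in direction $h$ as $M_\psi h+R$. At a state matched by a classifier with $\Pi_k=I_k$, the weights are locally constant and $R(i)=0$. At any other state, differentiating the weights gives
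$$R(i)=2\nu\sum_{k\in K(i)}\psi_k(i)\Big(g_k-\sum_{l\in K(i)}\psi_l(i)g_l\Big)e_k(i),\qquad g_k=\frac{\langle e_k,h\rangle}{\|e_k\|^2}.$$

Let $B=\max_k\|I_kh\|/\sqrt{\pi(S_k)}$ and $\varepsilon_*=\min_{k\in K(i)}\varepsilon_k$. For $k\in K(i)$ we have $|g_k|\le B/\sqrt{\varepsilon_*}$ and $\psi_k(i)\le(\varepsilon_*/\varepsilon_k)^\nu$. Hence
$$|R(i)|\le4\nu B\sum_{k\in K(i)}\psi_k(i)^{1-1/(2\nu)}\frac{|e_k(i)|}{\sqrt{\varepsilon_k}} . \tag{7}$$

Next, $\sum_{k\in K(i)}\psi_k(i)^{2-1/\nu}\le m^{2\beta-1}$. For $\nu\ge1$ this holds because the exponent is at least $1$, and for $1/2\le\nu<1$ it holds by concavity. Apply Cauchy–Schwarz to (7) and average over $\pi$. Since $\|e_k\|^2/\varepsilon_k=\pi(S_k)$,
$$\|R\|^2\le16\nu^2B^2m^{2\beta-1}\sum_k\pi(S_k)\le16\nu^2B^2m^{2\beta}.$$
As $B\le\|h\|/\sqrt s$, we get $\|R\|\le4\Lambda\|h\|$. Finally, $\|M_\psi\|\le\kappa_m\le\sqrt m\le2\Lambda$. □

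### 5.3 Convergence and Oscillation

For the converse we will reduce (6) to a scalar recursion, to which the following lemma applies.

**Lemma 5.3.** *Let $g:\mathbb R\to\mathbb R$ be smooth, with $g\ge0$ and $g'<1$ on $[0,\infty)$. If $g'(0)>0$ and $g'(1)<-1$, then for some $b$ the map $x\mapsto b+g(x)$ has an attracting orbit of period two.*

*Proof.* Let $\eta(x)=x+g(x)$. Since $\eta'(0)>0>\eta'(1)$, Sard's theorem gives a regular value $y$ with
$$\max\{\eta(0),\eta(1)\}<y<\max_{[0,1]}\eta .$$
Let $x_-$ be the first solution of $\eta(x)=y$ in $(0,1)$, and $x_+$ the first in $(1,\infty)$. The latter exists because $\eta(x)\ge x$. At both points $\eta'>0$, and hence $|g'|<1$. For $b=x_+-g(x_-)$, the map exchanges $x_-$ and $x_+$. □

**Theorem 5.4.** *Let $m\ge2$ and $0<s\le1/2$. Consider populations with overlap at most $m$ and $\pi(S_k)\ge s$ for all $k$.*

*(a) If $\nu\ge1/2$ and $\gamma<1/(6\Lambda)$, then (6) converges geometrically to a unique fixed point, for all problems and features.*

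*(b) If $\nu\ge1/2$ and $26/\Lambda\le\gamma<1$, there is a problem with averaging classifiers for which (6) fails to converge on a non-empty open set of initial vectors.*

*(c) If $0<\nu<1/2$, such a problem exists for every $\gamma\in(0,1)$, with only two classifiers.*

*For rational $s$, the examples can have uniform $\pi$.*

*Proof.* Part (a) follows from Lemma 5.2 and the Contraction Mapping Theorem.

For (b) and (c), partition $S$ into sets $A,B_+,B_-,C$ of probabilities $s/2,\ s/4,\ s/4,\ 1-s$. Write $B=B_+\cup B_-$. One classifier, which we number $0$, matches $A\cup B$. Classifier $l=1,\dots,m-1$ matches $C\cup A_l$, where we use one of two layouts:

- (I) Every $A_l$ equals $A$. We put $n=m-1$.
- (II) The $A_l$ partition $A$ into sets of equal probability. We put $n=1$.

Both layouts satisfy the conditions on $m$ and $s$. For rational $s$, both can be realised with equally likely states. The ratio $\vartheta=\pi(A_l)/\pi(C)$ is at most $s$ in layout (I), and at most $s/(m-1)$ in layout (II).

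Let $\Delta(V)$ be the $\pi$-weighted mean of $V$ over $A$ minus that over $C$. Define $P$ by
$$PV=\pi(V)\mathbf 1+\tfrac12\Delta(V)\left(1_B-\tfrac s2\mathbf 1\right).$$
Then $P\mathbf 1=\mathbf 1$ and $\pi'P=\pi'$. The second term lowers an entry in only two cases. For $i\notin B$ and $j\in A$, we have $P_{ij}=\pi(j)/2$. For $i\in B$ and $j\in C$, we have
$$P_{ij}=\pi(j)\left(1-\frac{1-s/2}{2(1-s)}\right)>0.$$
So $P$ is a positive transition matrix with steady-state distribution $\pi$.

For a parameter $d>0$, let $v_x$ equal $0$ on $A$, $2x\pm\sqrt2$ on $B_\pm$, and $-d(1+\vartheta)$ on $C$. For this target, classifier $0$ predicts $x$ with error $x^2+1$. Every other classifier predicts $-d$ with error $\vartheta d^2$. The weight of classifier $0$ on $A$ is therefore
$$\xi(x)=\left(1+n\Big(\frac{x^2+1}{\vartheta d^2}\Big)^\nu\right)^{-1},$$
and $\Delta(F(v_x))=\xi(x)(x+d)$.

Take $r=v_b$ and put $x_t=b+\gamma\Delta(V_t)/4$. Whatever $V_t$ is, $T_\mu V_t$ differs from $v_{x_t}$ by a constant vector. For averaging classifiers, $F$ commutes with adding constants, and $\Delta$ ignores them. Thus
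$$x_{t+1}=b+g(x_t),\qquad g(x)=\frac\gamma4\xi(x)(x+d).$$
Differentiation gives
$$g'(x)=\frac\gamma4\xi(x)\left(1-2\nu(1-\xi(x))\frac{x(x+d)}{x^2+1}\right).$$
All hypotheses of Lemma 5.3 are immediate except $g'(1)<-1$. Once that holds, we take $b$ from the lemma. As $x_0$ is a non-constant affine function of $V_0$, a non-empty open set of initial vectors then leads to oscillation.

For (b), take $d=\sqrt{2/\vartheta}\;n^{1/(2\nu)}$. Then $\xi(1)=1/2$ and
$$g'(1)<\frac18-\frac{\gamma\nu d}{16}, \tag{8}$$
so it suffices that $\gamma\nu d\ge18$. Use layout (I) if $\nu\le1$, and layout (II) otherwise. In both cases, since $\beta\le1$,
$$d\ge\sqrt{2/s}\,(m-1)^\beta\ge\frac{m^\beta}{\sqrt{2s}}.$$
Hence $\gamma\nu d\ge\gamma\Lambda/\sqrt2\ge26/\sqrt2>18$.

For (c), use layout (I) with two classifiers and let $d\to\infty$. Then $\xi(1)\to1$, whereas
$$(1-\xi(1))(1+d)\sim(2/\vartheta)^\nu d^{1-2\nu}\to\infty.$$
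So $g'(1)\to-\infty$ for every $\gamma>0$. □

### 5.4 Value Iteration

LCS Value Iteration [4, Sec. 4.2.1] is $V_{t+1}=F(TV_t)$, where $T$ is the Bellman optimality operator and fits and errors use uniform weighting. The same arguments determine its threshold up to an absolute constant.

**Corollary 5.5.** *Consider averaging classifiers on $N\ge8$ states with overlap at most $m$, where $m\ge2$. Let $\Lambda_\infty=\nu m^{1/(2\nu)}\sqrt N$. For $\nu\ge1/2$, LCS Value Iteration always converges if $\gamma<1/(5\Lambda_\infty)$, and can fail to converge if $52/\Lambda_\infty\le\gamma<1$. For $\nu<1/2$, it can fail to converge at every $\gamma\in(0,1)$.*

*Proof.* Let $\nu\ge1/2$. The derivation of (7) does not use stationarity, so it holds for uniform weighting. In (7) we have $B\le\|h\|_\infty$, $|e_k(i)|\le\sqrt{N\varepsilon_k}$, and $\sum_{k\in K(i)}\psi_k(i)^{1-1/(2\nu)}\le m^{1/(2\nu)}$. For averaging classifiers, $M_\psi$ is a stochastic matrix. Thus $F$ has Lipschitz constant at most $1+4\Lambda_\infty\le5\Lambda_\infty$ in the maximum norm, in which $T$ contracts with modulus $\gamma$.

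For the negative claims, use a single action and layout (I) with $s=4/N$, where $A$ has two states and $B_\pm$ have one each. If $\nu\ge1/2$, then $\gamma\nu d\ge\gamma\Lambda_\infty/(2\sqrt2)>18$, and (8) applies. If $\nu<1/2$, the proof of Theorem 5.4(c) applies. □

### 5.5 Restoring Convergence with Multi-step Updates

In the model-based setting we may replace $T_\mu$ by the TD($\lambda$) operator of [9],
$$T_\mu^{(\lambda)}V=(I-\gamma\lambda P)^{-1}\big(r+\gamma(1-\lambda)PV\big),\qquad0\le\lambda\le1.$$
As $\|P\|\le1$, its linear part has norm at most $\gamma_\lambda=\gamma(1-\lambda)/(1-\gamma\lambda)$.

**Corollary 5.6.** *With $T_\mu^{(\lambda)}$ in place of $T_\mu$, Theorem 4.2 holds with the condition $\gamma_\lambda\kappa_m<1$. For $\nu\ge1/2$, the accuracy-based iteration converges whenever $6\Lambda\gamma_\lambda<1$. For any $\gamma<1$, both conditions hold for all $\lambda$ sufficiently close to $1$.*

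*Proof.* Sufficiency follows from Lemmas 3.1, 3.3 and 5.2. In the example of Theorem 4.2, the recursion becomes $z_{t+1}=\kappa_m((1-\gamma\lambda)^{-1}+\gamma_\lambda z_t)$, which diverges if $\gamma_\lambda\kappa_m\ge1$. □

## 6 Summary and Conclusion

We have extended the convergence theorem of Drugowitsch and Barry to arbitrary classifier arrangements. The worst-case discount threshold over the covers of an arrangement is $1/\kappa(\psi)$, for both synchronous and step-wise policy evaluation. Over all arrangements of overlap $m$, it is $2/(1+\sqrt m)$. The previously known case of constant weights is the only one whose threshold is $1$.

With accuracy-based mixing, $2/(1+\sqrt m)$ remains the threshold for boundedness. The threshold for convergence is zero for $\nu<1/2$. For $\nu\ge1/2$ it lies within absolute constant factors of
$$\frac{\sqrt s}{\nu\,m^{\max\{1,1/\nu\}/2}},$$
and sufficiently long multi-step updates restore convergence at any discount factor.

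These are worst-case statements, so a particular problem may converge beyond its threshold. We have not settled the boundary cases of Theorems 4.4 and 5.1, or the best constants in Theorem 5.4. Step-wise learning with simultaneously estimated errors, and the replacement of classifiers, also remain open.

## References

[1] Maria Luisa Buzano. Generalizzazione della diseguaglianza di Cauchy-Schwarz. *Rendiconti del Seminario Matematico, Università e Politecnico di Torino*, 31:405–409, 1974.

[2] John Doyle. Analysis of feedback systems with structured uncertainties. *IEE Proceedings D*, 129(6):242–250, 1982.

[3] Jan Drugowitsch. *Design and Analysis of Learning Classifier Systems: A Probabilistic Approach*. Springer, 2008.

[4] Jan Drugowitsch and Alwyn M. Barry. A Formal Framework for Reinforcement Learning with Function Approximation in Learning Classifier Systems. Technical Report 2006-02, University of Bath, 2006.

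[5] Jan Drugowitsch and Alwyn M. Barry. Towards Convergence of Learning Classifier Systems Value Iteration. Technical report, University of Bath, 2006.

[6] Geoffrey J. Gordon. Stable Function Approximation in Dynamic Programming. In *Proceedings of the Twelfth International Conference on Machine Learning*, pages 261–268, 1995.

[7] Donghwan Lee and Han-Dong Lim. A Switching System Theory of Q-Learning with Linear Function Approximation. arXiv:2605.11021, 2026.

[8] Maurice Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8(1):171–176, 1958.

[9] John N. Tsitsiklis and Benjamin Van Roy. An Analysis of Temporal-Difference Learning with Function Approximation. *IEEE Transactions on Automatic Control*, 42(5):674–690, 1997.

[10] Atsushi Wada, Keiki Takadama, and Katsunori Shimohara. Counter Example for Q-bucket-brigade under Prediction Problem. In *GECCO 2005 Workshop Proceedings*, 2005.

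[11] Stewart W. Wilson. Classifier fitness based on accuracy. *Evolutionary Computation*, 3(2):149–175, 1995.
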